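# AgentGap: The Many-Class Limit of the C-contrastive Loss on the Hypersphere

Claude

*Autonomous unpublished manuscript*

## Abstract

NormFace replaces one sample in each pair of the contrastive loss by a learnable class "agent". It bounds the resulting error by the squared distance from features to their agents. We determine how low this loss can go and what that distance is at the optimum. We treat features as free unit vectors in $\mathbb R^d$, weight the classes equally, and sum the loss over all agents. The dimension $d\ge5$ and the margin $0<m<4$ are fixed, and the number of classes $n$ tends to infinity.

The minimum loss is $m-\Theta(n^{-2/(d-2)})$. For $m\ge1$ and $d$ above an absolute constant, we identify the leading coefficient in terms of a Euclidean packing constant. In that range we also identify every limit distribution of minimizers: features and agents are uniform on two parallel spheres, and they differ by one constant vector of squared length $m$. For $m<1$, both conclusions fail in every dimension $d\ge5$. In high dimension the threshold is therefore exactly the margin that NormFace recommends.

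## 1 Introduction

Comparing a sample with one learned vector per class is now a standard way to train embeddings. Wang, Xiang, Cheng and Yuille [1] call these vectors agents. They use them to turn the contrastive loss into a classification loss, the *C-contrastive loss*, and recommend the margin $m=1$. Their Proposition 3 bounds the distortion caused by this substitution by the mean squared distance between a class and its agent. They prove a floor for the normalized softmax loss, but none for the C-contrastive loss.

A simple example shows that agents change the problem. If every agent equals its feature and the sphere is crowded, the loss per sample grows linearly in $n$. Now put all features at one point and all agents at another, at squared distance $m$. No margin is violated, so the loss is $m$ for every $n$, although nothing has been learned. A minimizer must improve on this trivial solution.

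This leads to four questions.

1. How far below $m$ can the loss go?
2. Where do optimal features and agents lie?
3. Can minimizing the loss make the distortion bound of [1] small?
4. How do the answers depend on the margin?

We answer them for free features, equally weighted classes, fixed $d\ge5$ and $n\to\infty$. For the first question, Sections 3 and 4 show that the possible gain has order $n^{-2/(d-2)}$. This is the squared spacing of $n$ points on a sphere with one dimension *fewer* than the feature sphere.

For the second and third, Section 5 shows that when $m\ge1$ and $d$ is large, this dimension is spent on a constant offset between features and agents. The distortion bound then tends to the whole margin $m$. For the fourth, we show that a constant offset is never optimal when $m<1$.

These are results about the loss beyond its capacity. At $m=1$ the minimum is zero until $n$ exceeds the kissing number of $\mathbb R^d$. We make no claim about training dynamics or about the dataset sizes used in [1].

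## 2 Related Works

**Agents and Proxies.** Movshovitz-Attias et al. [2] also bound sample-based losses by proxy-based ones, up to an error governed by the sample-to-proxy distance. Neither [1] nor [2] determines that distance at a minimizer.

**Many Classes.** At fixed scale, softmax-type contrastive losses favor the uniform distribution on the whole sphere as the number of points grows [3, 4]. At large scale, the normalized softmax loss leads to packing problems [5, 6]. The limit found here lives on a hypersurface, and features and agents stay apart.

**Gaps between Two Embeddings.** An offset between the outputs of two encoders is known as the modality gap [7]. The closest results concern the sigmoid loss. Lee, Chang and Sohn [8] show that for $n\le d$ its optimum consists of two parallel copies of a simplex. Bangachev, Bresler, Noman and Polyanskiy [9] lift spherical codes in the same way and bound the number of pairs that can be separated with a given margin. They also prove that the two sides are linearly separable when there are enough pairs, matched inner products are positive, and mismatched ones are negative.

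Our basic construction uses the lift of [8, 9]. At $m=1$, however, the threshold inner product is $1/2$, so that sign condition is not available. To our knowledge, the matching lower bound, the uniqueness of the limit and the threshold in $m$ are new.

**Geometric Tools.** Our subdivision into cubes follows the asymptotic theory of discrete energy [10]. The area that we maximize is the pseudo-Riemannian volume of Kim, McCann and Warren [11]. For $m=2$ and a convex surface it is, up to normalization, one of the floating areas whose isoperimetry Besau and Werner study [12]. For $m<2$ our surfaces need not be convex, and we use tubes as in Federer's theory of reach [13]. One step adapts the semigroup proof of Talagrand's $L^1$–$L^2$ inequality [14].

## 3 Spending One Dimension

In this section we define the problem and construct embeddings that beat the trivial solution.

### 3.1 Problem Definition

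Let $S$ be the unit sphere of $\mathbb R^d$. For features $f_i\in S$ and agents $W_i\in S$, the C-contrastive loss summed over all agents is

$$\mathcal L=\frac1n\sum_{i=1}^n\Big[\,|f_i-W_i|^2+\sum_{j\ne i}\big(m-|f_i-W_j|^2\big)_+\Big].\tag{1}$$

Its minimum is $\mathcal L_n^*$. We use one feature per class; Appendix A.6 shows that using several changes nothing. Variants that average the negative terms separately, or keep only the hardest one, are not covered.

Throughout, $d\ge5$ and $0<m<4$ are fixed, and

$$k=d-2,\quad p=\frac2k,\quad m=4\sin^2\frac\theta2,\quad c=\cos\frac\theta2,\quad s=\sin\frac\theta2,\quad T=\frac sc,$$

where $0<\theta<\pi$. It is convenient to measure the gain over the trivial solution. For a set $I$ of classes, put

$$g_{ij}=m-|f_i-W_j|^2,\qquad G(I)=\sum_{i\in I}g_{ii}-\sum_{i,j\in I,\ i\ne j}(g_{ij})_+ .$$

Then $G(\{1,\dots,n\})=n(m-\mathcal L)$. We write $\mu_n=\frac1n\sum_i\delta_{(f_i,W_i)}$ for the empirical distribution of the pairs.

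### 3.2 A Flat Model

A *pattern* is a finite family of points $x_i\in\mathbb R^k$ with weights $g_i>0$. Its value is

$$V=\sum_i g_i-\sum_{i<j}\big(g_i+g_j-2|x_i-x_j|^2\big)_+ .$$

A pattern *fits* in a set if that set contains the open balls with centers $x_i$ and radii $\sqrt{g_i/2}$. Let $\kappa$ be the supremum of $V/N^{1-p}$ over all $N\ge1$ and all $N$-point patterns that fit in the unit cube. It depends only on $k$. We write $|Q|$ for volume and $\omega_k$ for the volume of the unit ball.

**Proposition 1.** *We have $\omega_k^{-p}\le\kappa\le8\,\omega_k^{-p}$. Moreover, for fixed $a>0$ and $n\to\infty$:*

*(i) If $Q$ is nonempty, bounded and open and $\kappa'<\kappa$, then for large $n$ some pattern with at most $an$ points fits in $Q$ and has $V\ge\kappa'(an)^{1-p}|Q|^p$. Its weights are $O(n^{-p})$ and its squared distances are $\Omega(n^{-p})$.*

*(ii) Let $X$ be compact. Suppose patterns have at most $an$ points, all within $o(1)$ of $X$, and largest weight $o(1)$. Then $\limsup V/n^{1-p}\le\kappa\,a^{1-p}|X|^p$.*

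Appendix A.1 contains the proof. The coefficient in our results is

$$K=\kappa\,(1-m/4)\,|S^k|^{p},$$

where $|S^k|$ is the area of the unit $k$-sphere.

### 3.3 Layers

Choose a pole. Place the features near latitude $\theta/2$, and place each agent near latitude $-\theta/2$ on the meridian of its feature. The difference in latitude almost satisfies every margin constraint. Distinct longitudes then let each feature move slightly toward its own agent. We call this arrangement a layer.

**Proposition 2.** *For $d\ge5$ and $0<m<4$,*

$$\liminf_{n\to\infty}\,n^p(m-\mathcal L_n^*)\ \ge\ K\Big(1+2(1-m)_+^{k/2}\Big)^p .$$

Appendix A.2 contains the proof. The extra term comes from two more layers, one in each polar cap. They fit when $3\theta/2<\pi/2$, which means $m<1$.

## 4 Bounding the Loss from Below

A competitor could use many layers, bend them, or cut them into pieces. In this section we account for all such possibilities.

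### 4.1 Contact Sets

A *contact set* is a compact set $\Gamma\subset S\times S$ such that $|f-w|^2=m$ and $|f-w'|^2\ge m$ for all $(f,w),(f',w')\in\Gamma$. Write $f=cz+s\nu$ and $w=cz-s\nu$ with $z,\nu$ orthonormal. Expanding the inequality, in both orders, gives the equivalent condition

$$2T\,\big|\langle\nu,z'\rangle-\langle\nu',z\rangle\big|+T^2|\nu-\nu'|^2\le|z-z'|^2.\tag{2}$$

Since $\langle\nu,z'\rangle+\langle\nu',z\rangle=-\langle z-z',\nu-\nu'\rangle$ and $\frac12(a^2-b^2)+ab\le a^2$, it follows that

$$T|\nu-\nu'|\le|z-z'|,\qquad|\langle\nu,z'\rangle|\le\frac{|z-z'|^2}{2T}.\tag{3}$$

Thus $z$ determines $\nu$, and we identify $\Gamma$ with the set $M\subset S$ of midpoints $z$. By (3), short chords of $M$ near $z$ are almost parallel to the $k$-plane $\Pi_z=\{z,\nu\}^\perp$. Hence $M$ is locally a Lipschitz graph over a subset of that plane.

In particular, the $k$-dimensional Hausdorff measure $\mathcal H$ on $M$ is finite. At almost every $z$, the field $\nu$ has a derivative $A$ along $\Pi_z$. Differentiating $|\nu|=1$ and $\langle z,\nu\rangle=0$ shows that $A$ maps $\Pi_z$ into itself. Its operator norm is at most $1/T$. Define

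$$D_\tau=\det(I-\tau^2A^{\mathsf T}A)^{1/2}\quad(0\le\tau\le T),\qquad dJ=D_T\,\frac{d\mathcal H}{|S^k|}.$$

So $J$ is normalized area with a penalty for curvature.

For a unit vector $e$, let $\mu_e$ be the law of $(cz+se,\ cz-se)$ with $z$ uniform on the equator $S\cap e^\perp$. Its support is a contact set, for which $J=\mu_e$.

**Proposition 3.** *Suppose that along a sequence $n\to\infty$ we have $\mu_n\to\mu$ weakly and $n^p(m-\mathcal L)\to\gamma\in(0,\infty]$. Then some contact set satisfies*

$$\gamma\le K\int\Big(\frac{d\mu}{dJ}\Big)^{1-p}dJ\le K\,J(\Gamma)^p,$$

*where $d\mu/dJ$ is the density of the absolutely continuous part of $\mu$.*

Appendix A.3 contains the proof. It remains to find how large $J(\Gamma)$ can be.

### 4.2 The Largest Contact Set

Put $\varepsilon=\cos^{d-1}(\theta/3)$ and $\ell=c/\sin(\theta/6)$.

**Proposition 4.** *Every contact set has $J(\Gamma)\le1/(1-c^{d-1})$. If $J(\Gamma)\ge1$, then*

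$$R:=\min_{|e|=1}\int|\nu-e|^2\,dJ\le\frac{4\ell^2\varepsilon}{1-\varepsilon}.$$

Appendix A.4 contains the proof, which counts the volume swept by the arcs from features to agents. The error terms are exponentially small in $d$. For $m<1$ they cannot be removed, because the polar layers really add area. For $m\ge1$ and large $d$ they can.

**Proposition 5.** *There is an absolute constant $d_0$ with the following property. If $d\ge d_0$ and $1\le m<4$, then every contact set has $J(\Gamma)\le1$. Equality holds only if $J=\mu_e$ for some $e$.*

Appendix A.5 contains the proof. The main point is that a piece of surface far from the equatorial position displaces much more area than it contributes.

## 5 The Optimal Embedding

Call a sequence of configurations *near-optimal* if $\mathcal L=\mathcal L_n^*+o(n^{-p})$. Exact minimizers are an example.

**Theorem.** *Fix $d\ge5$ and $0<m<4$. Let $\mu$ be a weak limit point of $\mu_n$ along a near-optimal sequence for (1).*

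*(a) All limit points of $n^p(m-\mathcal L_n^*)$ lie in $[K,\ K(1-c^{d-1})^{-p}]$. For some unit vector $e$,*

$$\int\min\Big\{1,\Big|\frac{f-w}{\sqrt m}-e\Big|^2\Big\}\,d\mu\le\frac{3(1+4\ell^2)\,\varepsilon}{1-\varepsilon}.\tag{4}$$

*(b) If $m\ge1$ and $d\ge d_0$, then*

$$\mathcal L_n^*=m-(K+o(1))\,n^{-2/(d-2)},$$

*and $\mu=\mu_e$ for some unit vector $e$.*

*(c) If $m<1$, then $\liminf n^p(m-\mathcal L_n^*)>K$, and $f-w$ is not $\mu$-almost surely constant.*

Appendix A.6 contains the proof. We have not computed $d_0$, but part (a) does not need it. Table 1 evaluates (a) at common feature dimensions.

**Table 1: Part (a) at $m=1$**

| $d$ | Relative width of the interval | Right side of (4) |
|---|---|---|
| 128 | $<10^{-9}$ | $<0.12$ |
| 256 | $<10^{-17}$ | $<4\times10^{-5}$ |
| 512 | $<10^{-33}$ | $<5\times10^{-12}$ |

The theorem also answers the question about distortion. Assume $m\ge1$ and $d\ge d_0$. For any two pairs in the support of $\mu_e$,

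$$|f-w'|^2=|f-f'|^2+m .$$

In the limit, the offset therefore absorbs the entire margin. By weak convergence, the distortion bound of [1], averaged over classes, tends to $m$. This holds even though each class is a single point. The distortion itself also stays positive:

$$\frac1{n^2}\sum_{i,j}\big(|f_i-f_j|-|f_i-W_j|\big)^2\ \longrightarrow\ \mathbb E\Big(\sqrt{c^2|z-z'|^2+m}-c|z-z'|\Big)^2\ \ge\ \big(2-\sqrt{4-m}\big)^2 .$$

Here $z,z'$ are independent and uniform on $S^k$, and the inequality uses $|z-z'|\le2$. The mean cosine between features of different classes tends to $m/4$.

NormFace compensates for distortion by enlarging the margin. In this regime, a larger margin enlarges the distortion bound by the same amount.

## 6 Conclusion and Future Work

For free features, fixed $d\ge5$ and many classes, the C-contrastive loss can fall only $\Theta(n^{-2/(d-2)})$ below its trivial value. In high dimension, its minimizers approach a constant offset between features and agents exactly when $m\ge1$.

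It remains open whether part (b) holds in all moderate dimensions, and what the optimal shape is for $m<1$. We also do not know $\kappa$ exactly, or how fast the limit is approached.

## A Appendix

We use the area formula, the theorems of Rademacher and Kirszbraun, and differentiation of Radon measures [15]. For matrices, $|\cdot|$ is the Hilbert–Schmidt norm. Norms and variances of functions on a sphere refer to its uniform probability measure. We also use five facts.

**(F1)** If $X,Y$ are square matrices of operator norm at most 1, then $\det(I-X^{\mathsf T}Y)^2\ge\det(I-X^{\mathsf T}X)\det(I-Y^{\mathsf T}Y)$ [16].

**(F2)** A Lipschitz map $F$ on $S^N$ has $\operatorname{Var}F\le\|\nabla F\|_2^2/N$. The heat semigroup $P_t=e^{t\Delta}$ satisfies $|\nabla P_tF|\le P_t|\nabla F|$, and $\|P_tg\|_2\le\|g\|_q$ for $q=1+e^{-2(N-1)t}$ [17]. The vector-valued statements follow from the scalar ones by summation and Minkowski's inequality.

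**(F3)** Let $\operatorname{cap}(r)$ be the measure of a cap of angular radius $r$, and let $X^r$ be the angular $r$-neighborhood of $X$. If a nonempty set $X$ has measure $\operatorname{cap}(\beta)$, then $X^r$ has measure at least $\operatorname{cap}(\beta+r)$. This is Lévy's inequality [18].

**(F4)** On $S^N$, for $r\le\pi/2$, we have $\sin^Nr/(\pi N)\le\operatorname{cap}(r)\le\frac12\sin^Nr$. For the lower bound, insert a factor $\cos t$ in $\int_0^r\sin^{N-1}t\,dt$. For the upper bound, substitute $\sin t=\sin r\sin u$.

**(F5)** For a contact set and any $x\in\mathbb R^d$, we have $R\le2\int|\nu-x|^2dJ$. Indeed, normalize $J$ to mass 1 and let $v$ be the mean of $\nu$. Then $R=2(1-|v|)\le2(1-|v|^2)$, which is twice the variance of $\nu$.

### A.1 Proof of Proposition 1

Given a pattern, choose a subpattern of largest value and, among those, one with the fewest points. Removing any of its points lowers the value. Hence $g_i>(g_i+g_j-2|x_i-x_j|^2)_+$ for $j\ne i$, and so

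$$2|x_i-x_j|^2>\max(g_i,g_j).$$

The balls of radii $\sqrt{g_i/8}$ are therefore disjoint. In the unit cube this gives $\sum g_i^{k/2}\le8^{k/2}/\omega_k$, and Hölder's inequality gives $\kappa\le8\omega_k^{-p}$.

For the lower bound, take a maximal $\eta$-separated subset of $[\eta,1-\eta]^k$ and give every point weight $\eta^2$. Then $V=N\eta^2$ and $N\omega_k\eta^k\ge(1-2\eta)^k$. Let $\eta\to0$.

Two further observations give (i) and (ii). Scaling points by $\lambda$ and weights by $\lambda^2$ multiplies $V$ by $\lambda^2$. Also, values add for patterns that fit in sets with disjoint interiors, because disjoint balls satisfy $2|x-x'|^2\ge g+g'$.

(i) Choose a pattern in the unit cube with $N$ distinct points and $V/N^{1-p}>\kappa'$. Put a scaled copy in each cube contained in $Q$ of a grid with cell volume $N|Q|/(an)$. The number of such cubes is at most $an/N$ and at least $(1-o(1))an/N$. The stated properties follow by scaling.

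(ii) Let $X'$ be the closed $\eta$-neighborhood of $X$, let $Q$ be an open cube containing $X'$, and put $\varrho=an/|X'|$. For large $n$ the given pattern fits in $X'$. Use (i) to fill $Q\setminus X'$ with at most $\varrho|Q\setminus X'|$ points. The definition of $\kappa$, scaled to $Q$, gives

$$V+\kappa'\varrho^{1-p}|Q\setminus X'|\le\kappa\varrho^{1-p}|Q|.$$

Divide by $n^{1-p}$. Then let $n\to\infty$, $\kappa'\to\kappa$ and $\eta\to0$, in this order. ∎

### A.2 Proof of Proposition 2

Consider a layer with feature latitude $\lambda_f$ and agent latitude $\lambda_w$, where $|\lambda_f-\lambda_w|=\theta$. Put $r^2=\cos\lambda_f\cos\lambda_w>0$. Give class $i$ a longitude $y_i\in S^k$ and a weight $g_i=O(n^{-p})$. Move its feature and its agent toward each other along their meridian, each by the angle $g_i/(4\sin\theta)$. The spherical law of cosines gives

$$g_{ij}=\tfrac12(g_i+g_j)-(r^2+o(1))\,|y_i-y_j|^2+O(n^{-2p}).\tag{5}$$

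Fix $r'<r$. Choose finitely many small disjoint compact patches of $r'S^k$ that miss at least one point. We can arrange that their projections onto tangent planes are closures of open sets $Q_l$, with $\sum|Q_l|$ as close to $r'^k|S^k|$ as we wish. Fill each $Q_l$ using Proposition 1(i), and lift each point $x_i$ to the point $r'y_i$ of the patch.

Within a patch, $r'|y_i-y_j|\ge|x_i-x_j|$. Squared distances are $\Omega(n^{-p})$, so the slack $r^2-r'^2$ absorbs the errors in (5). Thus, for large $n$ and $i\ne j$,

$$g_{ij}\le\tfrac12(g_i+g_j)-|x_i-x_j|^2 .$$

Between different patches $g_{ij}<0$. The gain of the layer is therefore at least the sum of the pattern values minus $O(n^{1-2p})$.

Always use the middle layer $(\lambda_f,\lambda_w)=(\theta/2,-\theta/2)$, which has $r=c$. If $m<1$, also use the layers

$$(\theta/2+\eta,\ 3\theta/2+\eta)\quad\text{and}\quad(-3\theta/2-\eta,\ -\theta/2-\eta)$$

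for small $\eta>0$. A feature and an agent from different layers differ in latitude by at least $\theta+\eta-o(1)$, so the layers do not interact. As $\eta\to0$, each extra layer has

$$r^2\to\cos(\theta/2)\cos(3\theta/2)=c^2(1-m).$$

Share the $n$ classes among all patches in proportion to $|Q_l|$. Put any unused classes at latitudes exactly $\pm\theta/2$, on one meridian that misses the patches of the middle layer. They contribute zero. The total gain is at least $(\kappa'-o(1))\,n^{1-p}(\sum_l|Q_l|)^p$. Letting the approximations tend to their limits, and using $c^{kp}=1-m/4$, proves the claim. ∎

### A.3 Proof of Proposition 3

**Pruning.** Write $g_i=g_{ii}$. Choose $I$ maximizing $G(I)$, with as few elements as possible. Then $G(I)\ge n(m-\mathcal L)$, and

$$g_i>\sum_{j\in I\setminus\{i\}}\big[(g_{ij})_++(g_{ji})_+\big]\qquad(i\in I).\tag{6}$$

Put $u_i=(f_i+W_i)/2$ and $v_i=(f_i-W_i)/2$. For distinct $i,j\in I$, write $\Delta u=u_i-u_j$, $\Delta v=v_i-v_j$ and $q_{ij}=|\Delta u|^2-|\Delta v|^2$. Expansion gives

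$$g_i+g_j-g_{ij}-g_{ji}=2q_{ij},\qquad g_{ij}-g_{ji}=4\big(\langle v_i,u_j\rangle-\langle v_j,u_i\rangle\big).\tag{7}$$

By (6), each of $g_{ij}$, $g_{ji}$ and $g_{ij}+g_{ji}$ is at most $\min(g_i,g_j)$. Therefore

$$2q_{ij}\ge\max(g_i,g_j)>0,\qquad|g_{ij}-g_{ji}|\le2q_{ij}.\tag{8}$$

We also have $\langle u_i,v_i\rangle=0$, $|u_i|^2=c^2+g_i/4$ and $\langle v_i,u_j\rangle+\langle v_j,u_i\rangle=-\langle\Delta u,\Delta v\rangle$. Combining these identities with (7) and (8) yields

$$|\Delta v|\le|\Delta u|,\qquad|\langle u_i,\Delta u\rangle|\le|\Delta u|^2,\qquad|\langle v_i,\Delta u\rangle|\le|\Delta u|^2.\tag{9}$$

By (8), the points $u_i$ with $g_i>1/\log n$ are $(2\log n)^{-1/2}$-separated. There are thus $O((\log n)^{d/2})$ of them. Delete these indices from $I$. This lowers $G(I)$ by $o(n^{1-p})$ and preserves (6)–(9).

Along a subsequence, the remaining pairs converge in Hausdorff distance to a compact set $\Gamma$. It is a contact set, because $0<g_i\le1/\log n$ and $g_{ij}\le g_i$.

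We now use $(u,v)$ as coordinates for pairs. Let $\rho_n$ give pair $i\in I$ the mass

$$n^{p-1}\Big(g_i-\tfrac12\sum_{j\in I\setminus\{i\}}\big[(g_{ij})_++(g_{ji})_+\big]\Big),$$

which is positive by (6). The total mass is $n^{p-1}G(I)$. Any subset $I'\subset I$ has mass at most $n^{p-1}G(I')$.

**Comparison with the flat model.** Fix $(cz,s\nu)\in\Gamma$ and $\eta>0$. Let $O_r$ be the closed ball of radius $r$ about this point, and let $\Pi$ be the projection onto $\Pi_z$. For two pairs in $O_r$, (9) shows that $|\langle cz,\Delta u\rangle|$ and $|\langle s\nu,\Delta u\rangle|$ are at most $3r|\Delta u|$. So, for small $r$,

$$q_{ij}\le(1+\eta)|\Pi\Delta u|^2-|\Pi\Delta v|^2 .$$

Let $B$ be a linear map of $\Pi_z$ with operator norm at most 1, and put $H=(1+\eta)I-B^{\mathsf T}B$. The quadratic form $(1+\eta)|a|^2-|b|^2$ has signature $(k,k)$ and is positive definite on the graph of $B$. It is therefore negative definite on the complement of that graph that is orthogonal with respect to the form. Projecting onto the graph gives

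$$(1+\eta)|a|^2-|b|^2\le\big|H^{-1/2}\big((1+\eta)a-B^{\mathsf T}b\big)\big|^2 .$$

Define $\Lambda(u,v)=H^{-1/2}\big((1+\eta)\Pi u-B^{\mathsf T}\Pi v\big)$ and $x_i=\Lambda(u_i,v_i)$. Then $q_{ij}\le|x_i-x_j|^2$, so (7) gives

$$(g_{ij})_++(g_{ji})_+\ge\big(g_i+g_j-2|x_i-x_j|^2\big)_+ .$$

The gain of the pairs in $O_r$ is thus at most the value of the pattern $(x_i,g_i)$. This pattern has at most $(\mu(O_r)+o(1))n$ points. Proposition 1(ii) yields

$$\limsup_n\rho_n(O_r)\le\kappa\,\mu(O_r)^{1-p}\,|\Lambda(\Gamma\cap O_r)|^p.\tag{10}$$

**Differentiation.** The interiors of finitely many such balls cover $\Gamma$, so the measures $\rho_n$ are bounded. Pass to a weak limit $\rho$. It is supported on $\Gamma$, and $\rho(\Gamma)\ge\gamma$. Applying (10) to radii decreasing to $r$ shows that its right side also bounds $\rho(O_r)$.

By the area formula, $|\Lambda(\Gamma\cap O_r)|$ is at most the $\mathcal H$-integral over $O_r$ of the Jacobian of $z'\mapsto\Lambda(cz',s\nu(z'))$. This Jacobian is bounded. At a Lebesgue point $z$ of $A$, choose $B=TA(z)$. The derivative of this map at $z$ is then $cH^{1/2}$. Hence the average Jacobian on $O_r$ tends to $c^k\det H^{1/2}$ as $r\to0$. This in turn tends to $c^kD_T(z)$ as $\eta\to0$.

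Let primes denote densities with respect to $\lambda=\rho+\mu+\mathcal H$. Divide the bound on $\rho(O_r)$ by $\lambda(O_r)$, and let $r\to0$ and then $\eta\to0$. Where $\mathcal H'=0$, take $B=0$. Among the other points of $\Gamma$, $\lambda$-almost all are Lebesgue points of $A$. We obtain

$$\rho'\le\kappa\,(\mu')^{1-p}\,(c^kD_T\mathcal H')^p=K(\mu')^{1-p}(J')^p$$

$\lambda$-almost everywhere on $\Gamma$. Integration gives the first inequality of the proposition. Hölder's inequality gives the second. ∎

### A.4 Proof of Proposition 4

Let $\sigma$ be the uniform probability measure on $S$. For $z\in M$ and $|t|\le t_1<\theta/2$, put $\Phi(z,t)=z\cos t+\nu\sin t$. Let $\alpha=\cos t_1-(\sin t_1)/T>0$.

If $x=\Phi(z,t)$ and $x'=\Phi(z',t')$, then (3) gives $\langle x,z-z'\rangle\ge\frac\alpha2|z-z'|^2$. Adding the symmetric inequality yields

$$\alpha|z-z'|\le|x-x'|.\tag{11}$$

So $\Phi$ is injective. Its Jacobian is $j(t)=\det(I\cos t+A\sin t)>0$. Applying (F1) to $A^{\mathsf T}\tan t$ and $A\tan t$ gives

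$$\tfrac12\big(j(t)+j(-t)\big)\ge\sqrt{j(t)j(-t)}\ge D_{\tan|t|}\cos^kt.\tag{12}$$

By (F4), the band of half-width $t_1$ around an equator has measure at least $1-\cos^{d-1}t_1$. Integrating (12) therefore gives, for every Borel set $Z\subset M$,

$$\sigma\big(\Phi(Z\times[-t_1,t_1])\big)\ge(1-\cos^{d-1}t_1)\int_ZD_{\tan t_1}\frac{d\mathcal H}{|S^k|}.\tag{13}$$

Since $D_{\tan t_1}\ge D_T$, taking $Z=M$ and $t_1\to\theta/2$ proves the first claim.

Now assume $J(\Gamma)\ge1$ and take $t_1=\theta/3$. Then $\alpha=1/(T\ell)$ and $\tan t_1\le2T/3$. Comparing singular values one at a time gives

$$D_T\le D_{\tan t_1}\,e^{-5T^2|A|^2/18}.$$

Let $U=\Phi(M\times[-t_1,t_1])$, and regard $\nu$ and $A$ as functions on $U$. Put $\psi=1-\mathbf 1_U\,e^{-5T^2|A|^2/18}$. By (13),

$$\int\psi\,d\sigma\le1-(1-\varepsilon)J(\Gamma)\le\varepsilon .$$

By (3) and (11), $\nu$ is $\ell$-Lipschitz on $U$. Extend it to an $\ell$-Lipschitz map $F:S\to\mathbb R^d$. Almost everywhere, $|\nabla F|^2\le(k+1)\ell^2$. Almost everywhere on $U$,

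$$|\nabla F|=|A(I\cos t+A\sin t)^{-1}|\le T\ell|A|.$$

Here $T^2|A|^2\le k$. Since $k\ge3$, concavity gives $x\le2(k+1)(1-e^{-5x/18})$ for $0\le x\le k+1$. Hence $|\nabla F|^2\le2(k+1)\ell^2\psi$ almost everywhere on $S$, and (F2) gives $\operatorname{Var}F\le2\ell^2\varepsilon$. Finally, (F5) and (13) give $R\le2\operatorname{Var}F/(1-\varepsilon)$. ∎

### A.5 Proof of Proposition 5

Assume $J(\Gamma)\ge1$. It suffices to prove $R=0$. Indeed, then $\nu=e$ holds $J$-almost everywhere, so $J$ is carried by the equator $S\cap e^\perp$. Since $D_T\le1$, we get $J\le\mu_e$, and hence $J=\mu_e$.

Decreasing $T$ preserves (2) and increases the measure $J$. So it suffices to treat $m=1$, where

$$\theta=60^\circ,\qquad c=\sqrt3/2,\qquad T=1/\sqrt3,\qquad\nu=f-w .$$

Below, $C$ denotes absolute constants, and $k$ exceeds a sufficiently large absolute constant.

Let $e$ attain $R$. Proposition 4 gives

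$$R\le C\sin^k70^\circ.\tag{14}$$

Take $e$ as the north pole. Longitudes lie in the equator $E\cong S^k$, whose uniform probability measure is $\sigma_E$. In this proof, $\operatorname{cap}$ refers to $E$.

Let $M_0\subset M$ consist of the points whose feature has latitude at least $15^\circ$ and whose agent has latitude at most $-15^\circ$. Put $b=J(M\setminus M_0)$. Since $z\perp\nu$, we have $|\langle z,e\rangle|\le|\nu-e|$. It follows that $|\nu-e|\le0.1$ implies $z\in M_0$. Thus $b\le100R$.

**Step 1: $M_0$ is a graph over the equator.** On $M_0$ we have $\langle\nu,e\rangle\ge2\sin15^\circ>1/2$. The latitude $h$ of $z$ satisfies $|h|\le15^\circ$, since $z$ is $30^\circ$ from both $f$ and $w$. The northward unit tangent $\zeta$ at $z$ satisfies $\langle\nu,\zeta\rangle=\langle\nu,e\rangle/\cos h$.

Take $z,z'\in M_0$ with longitudes $y,y'$ and latitudes $h$ and $h+r$, where $0\le r\le30^\circ$. The point $z''=z\cos r+\zeta\sin r$ is within $|y-y'|$ of $z'$. By (3), $\langle\nu+\sqrt3z,z'\rangle\le\sqrt3$, and $|\nu+\sqrt3z|=2$. Replacing $z'$ by $z''$ gives

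$$2|y-y'|\ge\sin r\,\big(2\sin15^\circ-\sqrt3\tan(r/2)\big)\ge0.05\sin r .$$

So the longitude map is injective on $M_0$ and has a $C$-Lipschitz inverse. Its Jacobian is $\langle\nu,\zeta\rangle/\cos^kh=\langle\nu,e\rangle/\cos^{k+1}h$.

Define $\chi=D_T\cos^{k+1}h$ on the longitudes of $M_0$, and $\chi=0$ elsewhere on $E$. Then $0\le\chi\le1$, and

$$\text{the longitude map sends }\ \langle\nu,e\rangle\,J|_{M_0}\ \text{ to }\ \chi\,\sigma_E.\tag{15}$$

Put $\delta=\int(1-\chi)\,d\sigma_E$. Since $\langle\nu,e\rangle=1-\frac12|\nu-e|^2$, (15) gives $1-\delta\ge J(\Gamma)-b-R/2$. Hence

$$\delta\le b+R/2\le CR.\tag{16}$$

**Step 2: $b\le Ck\,0.9^kR$.** Exchanging features with agents and $e$ with $-e$ is a symmetry of the problem. It is therefore enough to bound the mass of the points whose agent has angle $\varphi<105^\circ$ from $e$. We need two estimates.

The first says that such an agent displaces a whole cap of features. Let $w=e\cos\varphi+y\sin\varphi$ be an agent of $\Gamma$ with $0<\varphi<105^\circ$. Let $z'\in M_0$ have longitude $y'$ within $40^\circ$ of $y$. Its feature $f'$ is within $2|\nu'-e|$ of $cy'+e/2$, and

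$$\langle cy'+e/2,\,w\rangle-\tfrac12\ \ge\ \sin\varphi\,\big(c\cos40^\circ-\tfrac12\tan52.5^\circ\big)\ \ge\ 0.01\sin\varphi .$$

Since $\langle f',w\rangle\le1/2$, we get $|\nu'-e|\ge(\sin\varphi)/200$. Now let $X$ be a set of longitudes of such agents, all with $\sin\varphi\ge t$, where $0<t\le1$. By (15), Markov's inequality and (16),

$$\sigma_E(X^{40^\circ})\le\delta+\int_{X^{40^\circ}}\chi\,d\sigma_E\le CR/t^2.\tag{17}$$

The second estimate says that agents confined to a small set carry little mass. Suppose the agents of a Borel set $Z\subset M$ lie in $Y$, and let $0<\eta<\pi/6$. For $t\in(\pi/6-\eta,\pi/6)$, the set $\Phi(Z,-t)$ lies in $Y^\eta$. Integrate the second inequality of (12) over $Z$ and these $t$, and apply Cauchy–Schwarz. Using the injectivity of $\Phi$ and $|S^{k+1}|\le\pi|S^k|$, we get

$$J(Z)\le\pi\,\eta^{-1}c^{-k}\,\sigma(Y^\eta)^{1/2}.\tag{18}$$

*Agents near the pole.* Let $Z_1=\{\varphi\le1/20\}$, with $\varphi$ in radians. If $Z_1$ is nonempty, let $\varphi_1$ be the maximum of $\varphi$ on it. If $\varphi_1=0$, then (18) with $\eta\to0$ gives $J(Z_1)=0$. Otherwise, (18) with $\eta=\varphi_1$ and (F4) give

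$$J(Z_1)\le Cc^{-k}(2\varphi_1)^{(k-1)/2}.$$

Applying (17) to one agent with angle $\varphi_1$ gives $2^{-k}\le\operatorname{cap}(40^\circ)\le CR/\varphi_1^2$. Therefore

$$J(Z_1)\le C(2/c)^k(2\varphi_1)^{(k-5)/2}R\le C\,0.74^kR .$$

*The other agents.* Let $Z_2=\{1/20<\varphi<105^\circ\}$, and suppose it is nonempty. Let $Y$ be its set of agents and $X$ the set of their longitudes. For a small absolute $\eta$, all points of $Y^\eta$ have longitudes in $X^{1^\circ}$. Write $\sigma_E(X^{1^\circ})=\operatorname{cap}(\beta)$, so that $\sigma(Y^\eta)\le\operatorname{cap}(\beta)$. By (F3) and (17),

$$\operatorname{cap}(\beta+39^\circ)\le CR .$$

With (14) and (F4), this forces $\beta\le32^\circ$. The addition formula and the AM–GM inequality then give

$$\sin^2(\beta+39^\circ)\ge2\sin\beta\cos\beta\sin78^\circ\ge1.65\sin\beta .$$

Hence (18) and (F4) yield

$$J(Z_2)\le C\big(\tfrac43\sin\beta\big)^{k/2}\le C\,0.9^k\sin^k(\beta+39^\circ)\le Ck\,0.9^kR .$$

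This completes Step 2.

**Step 3: $\nu$ has small variance on $M_0$.** By Step 1 and (3), $\nu$ is a $C$-Lipschitz function of longitude on $M_0$. Extend it to a $C$-Lipschitz map $F$ from $E$ to the unit ball of $\mathbb R^d$.

Almost everywhere, $|\nabla F|\le C\sqrt k$. Almost everywhere on the longitudes of $M_0$, we have $|\nabla F|\le C|A|$ and $\chi\le e^{-|A|^2/6}$. Elsewhere $\chi=0$. Thus

$$\min\{1,|\nabla F|^2\}\le C(1-\chi).$$

Put $g=|\nabla F|/\sqrt k$, and split $E$ according to whether $|\nabla F|\le1$. The part where $|\nabla F|>1$ has measure at most $C\delta$. So, for $1\le q\le2$,

$$\|g\|_2^2\le C\delta,\qquad\|g\|_q^2\le C\delta/k+C\delta^{2/q}.$$

The spectral theorem gives $\|F\|_2^2-\|P_tF\|_2^2\le2t\|\nabla F\|_2^2$. Together with (F2), this gives

$$\operatorname{Var}F\le2tk\|g\|_2^2+\operatorname{Var}(P_tF)\le2tk\|g\|_2^2+\|P_tg\|_2^2\le2tk\|g\|_2^2+\|g\|_q^2,$$

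where $q=1+e^{-2(k-1)t}$. Choose $(k-1)t=k^{-1/2}$, so that $2/q=1+\tanh(k^{-1/2})$. By (14) and (16), $\delta\le e^{-k/20}$. Hence $\delta^{2/q}\le\delta e^{-\sqrt k/40}$, and

$$\operatorname{Var}F\le C\delta/\sqrt k\le CR/\sqrt k .$$

**Conclusion.** By (15), the image of $J|_{M_0}$ on $E$ is at most $2\sigma_E$. Apply (F5) with $x$ equal to the mean of $F$:

$$R\le4\operatorname{Var}F+8b\le C\big(k^{-1/2}+k\,0.9^k\big)R .$$

For large $k$ the factor is less than 1, so $R=0$. ∎

### A.6 Proof of the Theorem

Pass to a subsequence along which $\mu_n\to\mu$ and $n^p(m-\mathcal L)\to\gamma$. Every limit point of $n^p(m-\mathcal L_n^*)$ arises as such a $\gamma$, for some $\mu$. Proposition 2 gives $\gamma\ge K$. Take the contact set of Proposition 3 and put $u=d\mu/dJ$. Then

$$1\le\gamma/K\le\int u^{1-p}\,dJ\le J(\Gamma)^p,\qquad\int u\,dJ\le1.\tag{19}$$

(a) Proposition 4 gives the upper bound on $\gamma$. Let $e$ attain $R$, and let $\phi\in[0,1]$ be the integrand of (4). On $\Gamma$ we have $\phi\le|\nu-e|^2$. Put $q=p/(1-p)\le2$. The weighted AM–GM inequality and convexity give

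$$u^{1-p}\le(1-p)\,u\,(1+\phi)^{-q}+p(1+\phi),\qquad(1+\phi)^{-q}\le1-(1-2^{-q})\phi\le1-\frac{q\phi}3 .$$

Integrating and using (19), we get

$$1\le1-p-\frac p3\int\phi\,d\mu+p\big(J(\Gamma)+R\big).$$

Thus $\int\phi\,d\mu\le3(J(\Gamma)-1+R)$. Proposition 4 and $c^{d-1}\le\varepsilon$ now give (4).

(b) Proposition 5 and (19) give $J=\mu_e$, $\gamma=K$ and $\int u^{1-p}dJ=1$. Strict concavity forces $u=1$ almost everywhere. Since $\mu$ has mass 1, it equals $\mu_e$.

(c) Proposition 2 gives $\liminf n^p(m-\mathcal L_n^*)>K$, so $\gamma>K$. Suppose $f-w$ were $\mu$-almost surely constant. Then $\nu$ would be constant $J$-almost everywhere on $\{u>0\}$. Up to a null set, $\{u>0\}$ would lie in an equator, so $J(\{u>0\})\le1$. Hölder's inequality would give $\int u^{1-p}dJ\le1$, contradicting (19). ∎

**Several samples per class.** Suppose each class has finitely many features, and average both the loss and $\mu_n$ within each class. Choose one random representative per class, independently. The expected loss of the representatives equals the original loss, so the minimum is still $\mathcal L_n^*$.

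For a near-optimal sequence, Markov's inequality shows that the excess loss of the representatives is $o(n^{-p})$ in probability. Their empirical average of any continuous function has the original average as its mean, and has variance $O(1/n)$. We can therefore choose representatives that are near-optimal and have the same weak limits. The theorem then applies unchanged.
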